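# LEAST SQUARES ESTIMATION OF DISTRIBUTION FUNCTIONS UNDER SECOND ORDER STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rojo and El Barmi (2003) estimated a distribution function $F$ that is dominated in the second order by a known $G$. They proved strong uniform consistency under continuity, strict dominance and a tail condition. We find the necessary and sufficient condition for this consistency, and show that the uniform error of their estimator can be as large as $n^{-1/4}$ for smooth distributions. A least squares estimator avoids both defects. For nonnegative variables, with no further assumption, its $L_2$ error never exceeds that of the empirical distribution function, and its uniform error is at most twice as large. The constant 2 is optimal. On the whole line, a weighted version is strongly uniformly consistent when the negative part of the variable has a finite mean, and has uniform rate $n^{-1/2}$ when that part has a finite variance. For nonnegative variables we also treat $K$ samples, with a larger constant, and obtain the limit law whether or not the dominance is strict. Right-censored data are covered on bounded intervals.

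**Key words and phrases:** Increasing concave order, least concave majorant, Marshall's inequality, uniform consistency, weak convergence.

## 1. Introduction

The stochastic ordering of Lehmann (1955) forbids two distribution functions to cross. This is often too restrictive for returns, incomes or lifetimes that differ in spread as well as location. Second order stochastic dominance permits crossings, and describes the preference shared by all decision makers with increasing concave utilities.

Write $H_F(x)=\int_{-\infty}^xF(t)dt$. We write $F<_{SSD}G$ if

$$H_F(x)\ge H_G(x)\quad\text{for all }x. \tag{1.1}$$

These integrals are assumed finite throughout; that is, $EX_-<\infty$, where $x_-=\max(-x,0)$. The supremum norm is denoted by $\|\cdot\|$.

Let $F_n$ be the empirical distribution function of a sample from $F$, and put $H_n=H_{F_n}$. For known $G$, Rojo and El Barmi (2003) proposed the right derivative $\hat F_n$ of $\max(H_n,H_G)$. For every sample and every $F$ satisfying (1.1), it has the property

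$$|H_{\hat F_n}(x)-H_F(x)|\le|H_n(x)-H_F(x)|\quad\text{for all }x. \tag{1.2}$$

Their main theorem gives strong uniform consistency when $F$ is continuous, (1.1) is strict everywhere, and one of three tail conditions holds. El Barmi and Marchev (2009) proved strong uniform consistency for a related two-sample estimator. Henzi (2023) extended that estimator to $K$ samples and to continuous covariates, and obtained the best uniform rates known to us. His $K$-sample rate for Lipschitz distribution functions with exponential tails is $n^{-1/4}$ up to logarithms; rates near $n^{-1/2}$ are obtained for lattice distributions. He set least squares aside, partly because a consistency proof appeared intractable.

This paper shows that least squares is tractable and gives the uniform rate $n^{-1/2}$. Neither smoothness nor strict dominance is needed, and for nonnegative variables no moment is needed either. The rate alone could be had from a minimum Kolmogorov distance estimator in the manner of Wolfowitz (1957). Least squares also improves on $F_n$ in quadratic loss for every sample and, for nonnegative variables, has an explicit limit law.

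Several tools come from earlier work.

- The duality between partial sum constraints and isotonic regression is classical (Barlow and Brunk (1972)).
- Convex hull formulas like (2.3) below give the shadow measure (Beiglböck, Hobson and Norgilas (2022)) and, on the quantile scale, Wasserstein projections in the convex order (Alfonsi, Corbetta and Jourdain (2020)). Jourdain, Margheriti and Pammer (2023) showed that those projections are Lipschitz in Wasserstein distance, with a factor 2, whereas the lattice maximum is not.
- Our uniform bounds are of the type introduced by Marshall (1970), and our limit is akin to the directional derivative of the concave majorant in Beare and Fang (2017).
- The $K$-sample problem is a one-dimensional form of the membrane problem of Chipot and Vergara-Caffarelli (1985).

Section 2 treats one sample; the main results are Theorems 2.3 and 2.4. Section 3 treats several samples, and Section 4 censored data. Section 5 considers several samples on the whole line. All proofs are in the Appendix.

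## 2. One Sample Problem

Let $X_1,\ldots,X_n$ be independent copies of $X\sim F$, where $F<_{SSD}G$ and $G$ is known. Put

$$\delta=F-G,\qquad d=H_F-H_G,\qquad Z^+=\{x:H_F(x)=H_G(x)>0\}.$$

We first determine when $\hat F_n$ is consistent.

**Theorem 2.1.** *If $F$ is not a point mass then, with probability one,*

$$\limsup_{n\to\infty}\|\hat F_n-F\|=\sup_{x\in Z^+}\max\{|\delta(x-)|,|\delta(x)|\},$$

*where an empty supremum is zero. Hence $\hat F_n$ is strongly uniformly consistent if and only if $F-G$ is continuous at each point of $Z^+$. In particular, it suffices that $F$ have no atom in $Z^+$.*

Thus either continuity or strict dominance is enough by itself, and the three tail conditions can be dropped. The rate is less satisfactory.

**Theorem 2.2.** (a) *Suppose that $F$ is not a point mass, $EX_-^2<\infty$, $x_0\in Z^+$, and $d(x)\ge\rho(x-x_0)^2$ in a right neighborhood of $x_0$, for some $\rho>0$. Let $\Phi_n<_{SSD}G$ be any estimator that satisfies* (1.2) *for every sample and every distribution function obeying* (1.1). *Then*

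$$\lim_{u\downarrow0}\liminf_{n\to\infty}P(n^{1/4}\|\Phi_n-F\|>u)\ge1/2.$$

(b) *If $F=N(0,\sigma^2)$ with $\sigma>1$ and $G=N(0,1)$, then* (1.1) *is strict everywhere, but*

$$\liminf_{n\to\infty}P(\sqrt n\|\hat F_n-F\|>u)\ge1/2\quad\text{for every }u.$$

Part (a) applies, for example, to $F(x)=x$ and $G(x)=x-\sin(4\pi x)/20$ on $[0,1]$, with $x_0=1/2$. Part (b) shows that the weak convergence in Theorem 2.3 of Rojo and El Barmi (2003) does not hold in general in the supremum norm over the whole line.

By (a), property (1.2) must be given up to reach the rate $n^{-1/2}$. We replace it by domination in quadratic loss. Consider either of the following settings:

$$F(0-)=0,\qquad r=I_{[0,\infty)}; \tag{2.1}$$

$$F\text{ has arbitrary support},\qquad r(x)=(1+x_-)^{-1-\alpha}\ \text{ for a fixed }0<\alpha\le1. \tag{2.2}$$

Under (2.1) we also have $G(0-)=0$, and all distribution functions are taken to be on $[0,\infty)$. Let

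$$R(x)=\int_{-\infty}^xr(t)dt,\qquad \|u\|_r^2=\int_{\{r>0\}}\frac{u^2(x)}{r(x)}dx.$$

Define $\psi_n$ on $[0,\infty)$ by $\psi_n(0)=0$ and $\psi_n(R(x))=H_G(x)-H_n(x)$. Let $\bar\psi_n$ be its least nondecreasing concave majorant. With a prime denoting the right derivative, the estimator is

$$\tilde F_n(x)=F_n(x)+r(x)\,\bar\psi_n'(R(x)). \tag{2.3}$$

Rojo and El Barmi (2003, Section 5) also perturbed $F_n$ by a multiple of a function $r$, using a preassigned constant. Here the multiplier is a nonincreasing function chosen by the data.

**Theorem 2.3.** *Assume* (2.1) *or* (2.2).

(a) *$\tilde F_n$ is a distribution function and $\tilde F_n<_{SSD}G$. For every sample and every distribution function $\Psi<_{SSD}G$,*

$$\|\tilde F_n-\Psi\|_r^2+\|\tilde F_n-F_n\|_r^2\le\|F_n-\Psi\|_r^2. \tag{2.4}$$

(b) *$\|\tilde F_n-F\|\to0$ with probability one.*

(c) *For every $n$,*

$$E\|\tilde F_n-F\|\le\frac{\sqrt{2\pi}+4(EX_-^2)^{1/2}}{\sqrt n}.$$

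(d) *Suppose that $EX_-^2<\infty$ and $Z^+$ is empty. Under* (2.1), *suppose also that $F(0)=0$ or $F(0)>G(0)$. Then $\sqrt n\|\tilde F_n-F_n\|\to0$ in probability. Hence $\sqrt n(\tilde F_n-F)$ converges weakly in the supremum norm to $W^\circ\circ F$, where $W^\circ$ is a Brownian bridge.*

Inequality (2.4) says that $\tilde F_n$ is the least squares estimator. With $\Psi=F$, it also says that $\tilde F_n$ dominates $F_n$.

The gain is of first order when $Z^+$ contains a point $x_0$ and $F$ is not a point mass. Indeed, the constraint and the Cauchy–Schwarz inequality give $\|\tilde F_n-F_n\|_r^2\ge(H_F(x_0)-H_n(x_0))_+^2/R(x_0)$. If the risk $n^{-1}\int F(1-F)/r$ of $F_n$ is finite, the central limit theorem and Fatou's lemma then yield

$$\liminf_{n\to\infty}n\{E\|F_n-F\|_r^2-E\|\tilde F_n-F\|_r^2\}\ge\frac{\mathrm{Var}\{(x_0-X)_+\}}{2R(x_0)}.$$

No claim is made about pointwise mean squared error.

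Under (2.1) the estimator has no tuning constant, and sharp results are available. Let $D_n^+=\sup(F_n-F)$ and $D_n^-=\sup(F-F_n)$.

**Theorem 2.4.** *Assume* (2.1).

(a) *For every sample and every $x$,*

$$-D_n^-\le\tilde F_n(x)-F(x)\le D_n^++D_n^-. \tag{2.5}$$

*Hence $\|\tilde F_n-F\|\le2\|F_n-F\|$, and $P(\|\tilde F_n-F\|>t)\le2e^{-nt^2/2}$ for $t>0$.*

(b) *With probability one,*

$$\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{1/2}\|\tilde F_n-F\|\le\frac12,$$

*with equality if $F$ is continuous.*

(c) *For each $C<2$ there are $G$ and $n$ with the following property. For every estimator $\Phi_n<_{SSD}G$ supported on $[0,\infty)$, some $F<_{SSD}G$ on $[0,\infty)$ has $P(\|\Phi_n-F\|>C\|F_n-F\|)>0$.*

So the factor 2 is unavoidable in finite samples, yet the constant in (b) is that of $F_n$ itself. The next result drops the strictness assumed in Theorem 2.3(d).

**Theorem 2.5.** *Assume* (2.1), *and let $Z=\{x\ge0:d(x)=0\}$. Let $b$ be the right derivative of the least nondecreasing concave function on $[0,\infty)$ that is at least $-\int_0^xW^\circ(F(t))dt$ at every $x\in Z$. Then $\sqrt n(\tilde F_n-F)$ converges weakly to $W^\circ\circ F+b$ in $L_p[0,M]$, for all finite $p\ge1$ and $M$. It also converges in the supremum norm on any closed set of the line that lies in $(0,\infty)$ and contains no atom of $F$ and no boundary point of $Z$.*

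For example, if $Z=\{0,x_0\}$ then

$$b=x_0^{-1}\Big(-\int_0^{x_0}W^\circ(F(t))dt\Big)_+I_{[0,x_0)}.$$

Jumps such as this one at $x_0$ are the reason for excluding boundary points.

## 3. Two Sample and $K$ Sample Problems

Let $F_1,\ldots,F_K$ be unknown distribution functions on $[0,\infty)$ with

$$F_1<_{SSD}F_2<_{SSD}\cdots<_{SSD}F_K<_{SSD}F_{K+1}=G. \tag{3.1}$$

Here $G$ is either a known distribution function or identically zero. In the second case the last constraint is void, so $K=2$ and $G\equiv0$ give the two-sample problem. Let $\mathbb F_k$ be the empirical distribution function of $n_k$ independent observations from $F_k$, and set $\mathbb F_{K+1}=G$.

For bounded measurable $h$ write $Jh(x)=\int_0^xh(t)dt$. For a closed set $Z\subset[0,\infty)$ containing 0, let $\Pi_Zh$ be the right derivative of the least nondecreasing concave function on $[0,\infty)$ that majorizes $Jh$ on $Z$.

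Choose positive weights $w_1,\ldots,w_K$. Set $1/w_{K+1}=0$, so that terms divided by $w_{K+1}$ are absent. With $c_0=0$, consider the system

$$\Big(\frac1{w_k}+\frac1{w_{k+1}}\Big)c_k=\Pi_{Z_k}\Big(h_k+\frac{c_{k-1}}{w_k}+\frac{c_{k+1}}{w_{k+1}}\Big),\qquad k=1,\ldots,K. \tag{3.2}$$

Lemma A.3 shows that it has a unique bounded solution, to which iteration converges geometrically. Take $h_k=\mathbb F_{k+1}-\mathbb F_k$ and $Z_k=[0,\infty)$, and define

$$\tilde F_k=\mathbb F_k+(c_k-c_{k-1})/w_k\quad\text{on }[0,\infty). \tag{3.3}$$

For $K=1$ this is (2.3) under (2.1). Finally, put

$$\gamma_k=\sum_{j=1}^k(K-j+1)w_j,\qquad \Lambda=\max_k\gamma_k/w_k.$$

**Theorem 3.1.** *The $\tilde F_k$ are distribution functions satisfying* (3.1). *For every sample, and all $F_1,\ldots,F_K$ on $[0,\infty)$ satisfying* (3.1),

$$\sum_kw_k\int(\tilde F_k-F_k)^2+\sum_kw_k\int(\tilde F_k-\mathbb F_k)^2\le\sum_kw_k\int(\mathbb F_k-F_k)^2, \tag{3.4}$$

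$$\max_k\|\tilde F_k-F_k\|\le(1+2\Lambda)\max_k\|\mathbb F_k-F_k\|. \tag{3.5}$$

*The same holds if $\mathbb F_1,\ldots,\mathbb F_K$ are any distribution functions with bounded support in $[0,\infty)$.*

Equal weights give $\Lambda=K(K+1)/2$. The estimators are then strongly uniformly consistent as $\min_kn_k\to\infty$, with uniform error $O_p((\min_kn_k)^{-1/2})$. The same holds for $w_k=n_k$ when the ratios of the sample sizes stay bounded. The constant in (3.5) is not claimed to be sharp.

For the limit law, let $N=\sum_kn_k$. Assume that the samples are independent, that $n_k/N\to\lambda_k>0$, and that the weights tend to positive limits, again written $w_k$. Let $e_k=\lambda_k^{-1/2}W_k^\circ\circ F_k$ with independent Brownian bridges $W_k^\circ$, and let $e_{K+1}=0$.

**Theorem 3.2.** *Make these assumptions, and let $(b_k)$ solve* (3.2) *with $h_k=e_{k+1}-e_k$ and $Z_k=\{x\ge0:H_{F_k}(x)=H_{F_{k+1}}(x)\}$.*

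(a) *Jointly in $k$, $\sqrt N(\tilde F_k-F_k)$ converges weakly to $e_k+(b_k-b_{k-1})/w_k$ in $L_p[0,M]$, for all finite $p\ge1$ and $M$. It also converges in the supremum norm on any closed set $T$ of the line that lies in $(0,\infty)$ and contains no atom of $F_1,\ldots,F_K$ and no boundary point of $Z_1,\ldots,Z_K$.*

(b) *Suppose, for each $k$, that $H_{F_k}(x)>H_{F_{k+1}}(x)$ whenever $H_{F_k}(x)>0$, and that $F_k(0)>F_{k+1}(0)$ if $F_k(0)>0$. Then $\sqrt N\max_k\|\tilde F_k-\mathbb F_k\|\to0$ in probability.*

## 4. The Case of Censored Data

Keep the assumptions of Theorem 3.2 on the samples and weights. Suppose now that each $F_k$ is continuous and that its sample is independently censored on the right by a continuous distribution. Fix $\tau>0$ such that, in each sample, an observed time exceeds $\tau$ with positive probability.

For a distribution function $\Psi$, let $\Psi^\tau$ equal $\Psi$ on $[0,\tau)$ and 1 on $[\tau,\infty)$; if $G\equiv0$, put $G^\tau\equiv0$. Apply (3.3) with $G^\tau$ in place of $G$, and with $\mathbb F_k$ the Kaplan–Meier estimator truncated in the same way.

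**Theorem 4.1.** *Under these assumptions,* (3.4) *and* (3.5) *hold with $F_k^\tau$ in place of $F_k$. The error $\max_k\sup_{x<\tau}|\tilde F_k(x)-F_k(x)|$ tends to zero with probability one and is $O_p(N^{-1/2})$. Theorem* 3.2 *holds for the $F_k^\tau$, with $e_k$ the Gaussian limit of $\sqrt N(\mathbb F_k-F_k^\tau)$.*

## 5. Extensions and Generalizations

Suppose that (3.1) holds on the whole line, with uncensored data and no moment assumption beyond finiteness of the integrals. The construction of Section 3 can then be started to the left of the data. Let $m$ be the smallest observation, and let

$$\Delta=\max_k\sup_x\{H_{\mathbb F_{k+1}}(x)-H_{\mathbb F_k}(x)\}$$

be the largest empirical violation of (3.1), which is finite and nonnegative.

If $\Delta=0$, take $\tilde F_k=\mathbb F_k$. Otherwise choose $\varepsilon>0$ and set $a=m-\Delta/\varepsilon$. Define $\tilde F_k$ on $[a,\infty)$ by (3.3), with the origin moved to $a$ and $G$ restricted to $[a,\infty)$. Put $\tilde F_k=G$ on $(-\infty,a)$.

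**Theorem 5.1.** *These $\tilde F_k$ are distribution functions satisfying* (3.1), *and $\max_k\|\tilde F_k-\mathbb F_k\|\le\Lambda\varepsilon$ for every sample. In particular, take fixed weights and $\varepsilon=o(N^{-1/2})$. As $n_k\to\infty$, $\tilde F_k$ is then strongly uniformly consistent, and $\sqrt{n_k}(\tilde F_k-F_k)$ converges weakly in the supremum norm to $W^\circ\circ F_k$.*

This estimator places a small mass outside the range of the data, and we do not claim (3.4) for it. When a lower bound for the support is known, the estimator of Section 3 retains that inequality.

## Appendix

Let $\psi$ be continuous on $[0,\infty)$, bounded above by an affine function, and zero at 0. Its least nondecreasing concave majorant $\bar\psi$ is continuous, vanishes at 0, and is locally affine where $\bar\psi>\psi$. Its slope is given by the min-max formula of isotonic regression (see Robertson, Wright and Dykstra (1988)):

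$$\bar\psi'(s)=\Big(\inf_{0\le u\le s}\ \sup_{v>s}\frac{\psi(v)-\psi(u)}{v-u}\Big)_+. \tag{A.1}$$

Write $D_n=\|F_n-F\|$. Massart (1990) proved that $P(D_n>t)\le2e^{-2nt^2}$, and integration gives $ED_n\le(\pi/(2n))^{1/2}$.

By the strong law and monotonicity, $H_n\to H_F$ uniformly on every $(-\infty,y]$, with probability one. Let $\ell\ge-\infty$ be the left endpoint of the support of $F$. The zero set of $d$ is $Z^+\cup(-\infty,\ell]$.

The first lemma is a variant of Lemma 2 in the preprint version of Beiglböck, Hobson and Norgilas (2022).

**Lemma A.1.** *Let $u\ge v$ be continuous on an interval, with $v$ convex. If $u$ is convex near every interior point at which $u>v$, then $u$ is convex.*

**Proof.** Otherwise there are $y<z$ and an affine $l$, equal to $u$ at $y$ and $z$, such that $u-l$ has a positive maximum on $[y,z]$. Let $x\in(y,z)$ be the leftmost maximizer. A function convex near $x$ cannot have a local maximum at $x$ with strictly smaller values to the left. This is a contradiction for $u-l$ if $u(x)>v(x)$, and for $v-l$ if $u(x)=v(x)$. ∎

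**Lemma A.2.** *For every real $y$,*

$$E\sup_{x\le y}|H_n(x)-H_F(x)|\le4\{E(y-X)_+^2/n\}^{1/2},$$

$$E\sup_{x\ge y}|F_n(x)-F(x)|\le4\{(1-F(y))/n\}^{1/2}.$$

**Proof.** By symmetrization with independent random signs $\xi_i$, the first expectation is at most $(2/n)E\sup_{x\le y}|\sum\xi_i(x-X_i)_+|$. Condition on the sample and label it in increasing order. With $a_i=(y-X_i)_+$, we can write $(x-X_i)_+=a_it_i(x)$, where $1\ge t_1(x)\ge\cdots\ge t_n(x)\ge0$.

Summation by parts bounds the supremum by $\max_j|\sum_{i\le j}\xi_ia_i|$. By Doob's inequality its conditional mean is at most $2(\sum a_i^2)^{1/2}$, and Jensen's inequality gives the first bound. For the second, use $I_{\{X_i>x\}}$ and $a_i=I_{\{X_i>y\}}$, and reverse the order. ∎

**Proof of Theorem 2.1.** Denote the supremum in the statement by $\kappa$.

For $x\in Z^+$, the variable $(x-X)_+-H_G(x)$ has mean zero and is nondegenerate. A random walk with such steps has lower limit $-\infty$ almost surely (Feller (1971), Section XII.2). Hence $H_n(x)<H_G(x)$ infinitely often. When this occurs, $\hat F_n=G$ near $x$, so $\|\hat F_n-F\|\ge\max\{|\delta(x-)|,|\delta(x)|\}$. Using countably many $x$ shows that the upper limit is at least $\kappa$.

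Conversely, fix $\epsilon>0$ and let $A$ be the closure of $\{|\delta|>\kappa+\epsilon\}$. This set is compact and has no point below $\ell$. Each $x\in A$ has $\max\{|\delta(x-)|,|\delta(x)|\}\ge\kappa+\epsilon$, so $A$ misses $Z^+$. Thus $\ell$ is the only possible zero of $d$ in $A$.

If $\ell\in A$, then $\delta(\ell)>0$, and so $G(\ell+t)<F(\ell)$ for some $t>0$. Eventually $F_n(\ell)>G(\ell+t)$, and then $\hat F_n=F_n$ on $[\ell,\ell+t)$. Remove this interval from $A$ if $\ell\in A$. On the remaining compact set $d$ has a positive minimum, so eventually $H_n>H_G$ there.

Hence eventually $\hat F_n=F_n$ on $A$. Since $\hat F_n(x)$ always equals $F_n(x)$ or $G(x)$, eventually $\|\hat F_n-F\|\le\max(D_n,\kappa+\epsilon)$. This proves the formula.

Finally, each $x\in Z^+$ minimizes $d$, so $\delta(x-)\le0\le\delta(x)$. Both values vanish exactly when $\delta$ is continuous at $x$. If $F$ has no atom at $x$, then $\delta(x)\le\delta(x-)$, so both vanish. ∎

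**Proof of Theorem 2.2.** (a) Apply (1.2) for $\Phi_n$, with $\hat F_n$ in the role of $F$. This shows that $H_{\Phi_n}=H_n$ wherever $H_n\ge H_G$.

The variables $Y_n=\sqrt n\{H_F(x_0)-H_n(x_0)\}$ converge in law to a nondegenerate centered normal $Y$. Fix $t>0$ and let $y=x_0+tn^{-1/4}$. For large $n$,

$$\sqrt n\{H_n(y)-H_G(y)\}\ge\rho t^2-Y_n-tn^{1/4}D_n.$$

When the right side is nonnegative, $H_{\Phi_n}(y)=H_n(y)$. Also $H_{\Phi_n}(x_0)\ge H_G(x_0)=H_F(x_0)$. On that event, therefore, $\int_{x_0}^y(F_n-\Phi_n)\ge Y_n/\sqrt n$, and so $n^{1/4}\|\Phi_n-F_n\|\ge Y_n/t$. As $n^{1/4}D_n\to0$ in probability,

$$\liminf_nP(n^{1/4}\|\Phi_n-F\|>u)\ge P(ut<Y<\rho t^2).$$

Let $u\downarrow0$, and then $t\to\infty$.

(b) Let $\zeta$ be standard normal with density $\varphi$. The derivative of $E(\sigma\zeta-x)_+$ in $\sigma$ is $\varphi(x/\sigma)>0$, so $d(x)=E(\sigma\zeta-x)_+-E(\zeta-x)_+>0$. The bound $\varphi(z)\le(z+1/z)P(\zeta>z)$ for $z>0$ gives $d(x)\le\sigma^2(1-F(x))/x$ for $x>0$.

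Define $x_n>0$ by $1-F(x_n)=(x_n/n)^{1/2}$. Then $x_n\to\infty$ and $\sqrt n\,d(x_n)\to0$. The identity $(x-X)_+=x-X+(X-x)_+$ and the limit $E(X-x_n)_+^2\to0$ give

$$\sqrt n\{H_n(x_n)-H_G(x_n)\}=-\sqrt n\,\bar X+o_p(1).$$

Thus $\hat F_n(x_n)=G(x_n)$ on an event with probability tending to $1/2$. But $\sqrt n\{G(x_n)-F(x_n)\}\sim x_n^{1/2}\to\infty$. ∎

**Proof of Theorem 2.3.** (a) The function $\psi_n$ is continuous, and is nonincreasing beyond $R(X_{(n)})$, where $X_{(n)}$ is the largest observation. Put $U=H_n+\bar\psi_n\circ R$, so that $U\ge H_G$ and $U'=\tilde F_n$.

Near a point with $U>H_G$, the function $\bar\psi_n\circ R$ is a constant plus a nonnegative multiple of the convex function $R$. Hence $U$ is convex by Lemma A.1. Since $U(-\infty)=0$, we have $\tilde F_n(-\infty)=0$ and $U=H_{\tilde F_n}$. By (A.1), $c=\bar\psi_n'\circ R$ vanishes on $[X_{(n)},\infty)$, so $\tilde F_n=1$ there. Thus $\tilde F_n$ is a distribution function satisfying the constraint.

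For (2.4), assume that the right side is finite. Integrals below are over $\{r>0\}$. For $t>0$ let $c_t=\min(c,t)$. Then $c_t(x)=\mu_t((x,\infty))$ for a finite measure $\mu_t$ carried by $\{U=H_G\}$. By Fubini's theorem,

$$\int c_t(\Psi-\tilde F_n)dx=\int(H_\Psi-U)d\mu_t=\int(H_\Psi-H_G)d\mu_t\ge0.$$

Therefore

$$\int rc_t^2\le\int rc_tc\le\int c_t(\Psi-F_n)\le\Big(\int rc_t^2\Big)^{1/2}\|\Psi-F_n\|_r.$$

The first integral is finite, so it is at most $\|\Psi-F_n\|_r^2$. Letting $t\to\infty$ gives first $\int rc^2<\infty$, and then $\int rc^2\le\int c(\Psi-F_n)$. Hence

$$\|\tilde F_n-\Psi\|_r^2=\|F_n-\Psi\|_r^2-2\int c(\Psi-F_n)+\int rc^2\le\|F_n-\Psi\|_r^2-\int rc^2,$$

which is (2.4).

(b) and (c). Take $u=0$ in (A.1). Since $r$ is nondecreasing,

$$0\le\tilde F_n-F_n\le\beta_n:=\sup_{y:R(y)>0}\frac{r(y)}{R(y)}\{H_G(y)-H_n(y)\}_+. \tag{A.2}$$

Under (2.1), $r(y)/R(y)=1/y$, and $H_G\le H_F$ gives $\beta_n\le D_n^-$.

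Under (2.2), $r(y)/R(y)\le1/(1+|y|)$. Put $A_n=\sup_{y\le0}|H_n(y)-H_F(y)|$. Then $H_G(y)-H_n(y)\le A_n+y_+D_n$, so $\beta_n\le\max(A_n,D_n)$.

In both cases $\|\tilde F_n-F\|\le2D_n+A_n$, with $A_n=0$ under (2.1). This bound tends to zero almost surely, and Lemma A.2 gives (c).

(d) Under (2.1) this is Theorem 3.2(b) with $K=1$, proved below. Under (2.2), fix $\ell<y_0<M<M'$ with $M>0$. On $[y_0,M']$ the function $d$ has a positive minimum, so almost surely $H_n>H_G$ there for large $n$. For such $n$,

$$\beta_n\le\sup_{x\le y_0}|H_n(x)-H_F(x)|+\frac{|H_n(M)-H_F(M)|}{M'}+\sup_{x\ge M}|F_n(x)-F(x)|.$$

By Lemma A.2, $\sqrt n$ times the mean of the right side is at most

$$4\{E(y_0-X)_+^2\}^{1/2}+4\{E(M-X)_+^2\}^{1/2}/M'+4\{1-F(M)\}^{1/2}.$$

This tends to zero on letting $M'\to\infty$, then $M\to\infty$ and $y_0\downarrow\ell$. Markov's inequality gives $\sqrt n\beta_n\to0$ in probability. Now use (A.2) and Donsker's theorem. ∎

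**Proof of Theorem 2.4.** (a) This follows from (A.2), the bound $\beta_n\le D_n^-$, and Massart's inequality.

(b) Write $F_n=\Gamma_n\circ F$, with $\Gamma_n$ a uniform empirical distribution function. By Finkelstein (1971), the functions $(n/(2\log\log n))^{1/2}(\Gamma_n(u)-u)$ are almost surely relatively compact in the supremum norm. Their limit set consists of the absolutely continuous $h$ with $h(0)=h(1)=0$ and $\int h'^2\le1$. For such $h$, and $u<v$,

$$|h(v)-h(u)|=\Big|\int_0^1h'\,\{I_{[u,v]}-(v-u)\}\Big|\le\{(v-u)(1-v+u)\}^{1/2}\le\tfrac12.$$

So the normalized $D_n^++D_n^-$ has upper limit at most $1/2$, and (2.5) applies. For equality when $F$ is continuous, use $\tilde F_n\ge F_n$ and the limit function $h(u)=\min(u,1-u)$.

(c) Take an integer $q\ge3$, and put $p=q^2+q+1$, $n=3p$ and $\eta=1/n$. Let $G$ be uniform on $\{0,\ldots,p-1\}$. Consider a sample with two observations at 0, four at $p-1$, and three at every integer between them. Then $F_n=G-\eta$ on $[0,p-1)$. Let $\Phi$ be the value of the estimator at this sample.

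If $\|\Phi-G\|\ge2\eta$, take $F=G$; the ratio of the two errors is at least 2.

Otherwise the constraint gives $\int_q^{p-1}(\Phi-G)\ge-2q\eta$. The interval has length $q^2$, so $\Phi(x)-G(x)\ge-2\eta/q$ for some $x\in[j,j+1)$ and some integer $j$ with $q\le j\le p-2$. Take

$$F=G+(2\eta/q)I_{[0,q)}-2\eta I_{[j,j+1)}.$$

All jumps of $G$ equal $3\eta$, so $F$ is a distribution function with the same support, and $F<_{SSD}G$. Moreover,

$$\|F_n-F\|=\eta(1+2/q),\qquad \|\Phi-F\|\ge2\eta(1-1/q).$$

In either case the sample has positive probability under $F$, and the ratio is at least $2(q-1)/(q+2)$. This exceeds $C$ for large $q$. ∎

**Proof of Theorem 2.5.** This is Theorem 3.2(a) with $K=1$. ∎

For the remaining proofs, define the matrix $L$ by

$$(Lv)_k=\frac{v_k-v_{k-1}}{w_k}-\frac{v_{k+1}-v_k}{w_{k+1}},\qquad v_0=0.$$

Direct calculation gives

$$(L\gamma)_k=1,\qquad \sum_kv_k(Lv)_k=\sum_k(v_k-v_{k-1})^2/w_k. \tag{A.3}$$

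**Lemma A.3.** *For bounded measurable $h_k$ and closed sets $Z_k\ni0$, system* (3.2) *has a unique bounded solution $c$. Iteration from zero converges to it geometrically in the supremum norm. Moreover:*

(i) *Each $c_k$ is nonnegative, nonincreasing and right-continuous, and $(LJc)_k\ge Jh_k$ on $Z_k$.*

(ii) *The function $c_k$ is constant near $x>0$ unless $x\in Z_k$ and $(LJc)_k(x)=Jh_k(x)$.*

(iii) *If $V_1,\ldots,V_K$ are nonnegative, nondecreasing and concave, and $(LV)_k\ge Jh_k$ on $Z_k$ for every $k$, then $Jc_k\le V_k$ for every $k$.*

**Proof.** Given $Z$ and $h$, let $h^Z$ equal $h$ on $Z$, the average of $h$ on each bounded component of $[0,\infty)\setminus Z$, and zero on an unbounded component. A nondecreasing concave function majorizes $Jh$ on $Z$ exactly when it majorizes $Jh^Z$ everywhere. Hence (A.1) gives

$$\|\Pi_Zh-\Pi_Zg\|\le\|h^Z-g^Z\|\le\|h-g\|.$$

Put $\theta_k=1/w_k+1/w_{k+1}$, and let $(\mathcal Tc)_k$ be the right side of (3.2) divided by $\theta_k$. If $\|c_k-c_k^*\|\le t\gamma_k$ for all $k$, then (A.3) gives

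$$\|(\mathcal Tc)_k-(\mathcal Tc^*)_k\|\le t(\gamma_k-1/\theta_k).$$

Thus $\mathcal T$ is a strict contraction for the norm $\max_k\|c_k\|/\gamma_k$, and Banach's fixed point theorem applies.

Statement (i) follows from the definition of $\Pi_{Z_k}$. For (ii), suppose that $x\notin Z_k$ or that the inequality in (i) is strict at $x$. Replacing the majorant by its chord on a small interval around $x$ leaves it admissible. By minimality it is already affine there.

For (iii), suppose that an iterate $c^*$ satisfies $Jc^*\le V$. On $Z_k$,

$$Jh_k+Jc^*_{k-1}/w_k+Jc^*_{k+1}/w_{k+1}\le\theta_kV_k,$$

so $J\mathcal Tc^*\le V$ by minimality. Start from zero and pass to the limit. ∎

Suppose that $\beta\ge0$ and $Jh_k(x)\le\beta x$ for all $k$ and $x$. Taking $V_k(x)=\beta\gamma_kx$ in (iii) gives $c_k(0)\le\beta\gamma_k$. Therefore

$$0\le c_k\le\beta\gamma_k,\qquad |c_k-c_{k-1}|/w_k\le\Lambda\beta. \tag{A.4}$$

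**Proof of Theorem 3.1.** Put $\tilde F_{K+1}=G$ and $U_k=J\tilde F_k$. By Lemma A.3(i),

$$U_k-U_{k+1}=(LJc)_k-Jh_k\ge0.$$

Near a point where this is positive, $c_k$ is constant. Since $c_{k-1}$ is nonincreasing, $\tilde F_k$ is nondecreasing there. Starting from the convex function $U_{K+1}$, Lemma A.1 shows in turn that $U_K,\ldots,U_1$ are convex. Also $\tilde F_k(0)\ge G(0)\ge0$, because $U_k\ge U_{K+1}$ with equality at 0.

Let $[0,M]$ contain the supports of $\mathbb F_1,\ldots,\mathbb F_K$. Then $h_k\le0$ on $[M,\infty)$. By (A.1), every iterate vanishes there, and so does $c$. Hence $\tilde F_k=1$ on $[M,\infty)$, and the $\tilde F_k$ are distribution functions satisfying (3.1).

Write $c_k(x)=\mu_k((x,\infty))$, with $\mu_k$ a finite measure on $(0,M]$. By Lemma A.3(ii), it is carried by $\{U_k=U_{k+1}\}$. Put $y_k=F_k-\tilde F_k$, so that $y_{K+1}=0$. Summation by parts and Fubini's theorem give

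$$\sum_kw_k\int(\tilde F_k-\mathbb F_k)y_k=\sum_k\int c_k(y_k-y_{k+1})=\sum_k\int(H_{F_k}-H_{F_{k+1}})d\mu_k\ge0.$$

Expanding the squares yields (3.4).

Finally, (3.1) gives $Jh_k(x)\le2x\max_j\|\mathbb F_j-F_j\|$. Thus (3.5) follows from (A.4). ∎

**Proof of Theorem 3.2.** By Donsker's theorem, $e_k^N=\sqrt N(\mathbb F_k-F_k)$ converges weakly to $e_k$ in the supremum norm, jointly in $k$. By the extended continuous mapping theorem (van der Vaart and Wellner (1996), Theorem 1.11.1), it suffices to prove the assertions for deterministic sequences with $e^N\to e$ uniformly. We use only the following properties of $e_k$. It is bounded, right-continuous with left limits, continuous off the atoms of $F_k$, zero where $F_k=0$, and tends to zero at infinity.

Put $g_k=e_{k+1}-e_k$, $g_k^N=e_{k+1}^N-e_k^N$ and $d_k=H_{F_k}-H_{F_{k+1}}$. Let $L^N$ and $\gamma^N$ correspond to the weights at stage $N$. By positive homogeneity, $b^N=\sqrt Nc$ solves (3.2) with all sets equal to $[0,\infty)$ and with data whose integrals are $Jg_k^N-\sqrt Nd_k$. Since $d_k\ge0$, (A.4) shows that the $b^N$ are uniformly bounded.

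Write $B=Jb$ and $B^N=Jb^N$. For each $\epsilon>0$ there is $A\ge0$ with $Jg_k(x)\le A+\epsilon x$ for all $k$ and $x$. Lemma A.3(iii) gives $B_k(x)\le\gamma_k(A+\epsilon x)$. Hence $b_k(\infty)=0$.

*Convergence of $B^N$.* Fix $\epsilon>0$. The continuous function

$$q_k(x)=(LB)_k(x)-Jg_k(x)+\epsilon(1+x)$$

is positive on $Z_k$ and for all large $x$. So $d_k$ is bounded away from zero on the compact set $\{q_k\le0\}$, and $q_k+\sqrt Nd_k\ge0$ everywhere for large $N$. Also, for large $N$,

$$|((L^N-L)B)_k(x)|+|Jg_k^N(x)-Jg_k(x)|\le\epsilon x.$$

Thus $V_k(x)=B_k(x)+2\epsilon\gamma_k^N(1+x)$ satisfies $(L^NV)_k\ge Jg_k^N-\sqrt Nd_k$ everywhere. Lemma A.3(iii) gives

$$B_k^N(x)\le B_k(x)+2\epsilon\gamma_k^N(1+x).$$

In the other direction, $(L^NB^N)_k\ge Jg_k^N$ on $Z_k$. As the $b^N$ are uniformly bounded, $V_k(x)=B_k^N(x)+\epsilon\gamma_kx$ satisfies $(LV)_k\ge Jg_k$ on $Z_k$ for large $N$. Hence

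$$B_k(x)\le B_k^N(x)+\epsilon\gamma_kx.$$

Therefore $B^N\to B$ pointwise. By concavity, $b_k^N(x_N)\to b_k(x)$ whenever $x_N\to x>0$ and $b_k$ is continuous at $x$. Bounded convergence proves the $L_p$ assertion.

*Uniform convergence on $T$.* Let $x\in T$ and $j_k=b_k(x)-b_k(x-)\le0$. If $j_k<0$, then Lemma A.3(ii) shows that $x\in Z_k$ and that $(LB)_k-Jg_k$ vanishes at $x$. Since $x$ is then interior to $Z_k$, this function has a local minimum at $x$, so its derivative has a nonnegative jump there. As $g_k$ is continuous at $x$, this says $(Lj)_k\ge0$.

It follows that $\sum_kj_k(Lj)_k\le0$, and (A.3) forces $j=0$. So $b$ is continuous at every point of $T$, and $b^N\to b$ uniformly on each $T\cap[0,M]$. Monotonicity and $b_k(\infty)=0$ extend this to $T$. This proves (a).

(b) Extend $\bar g_k(x)=Jg_k(x)/x$ and $\bar d_k(x)=d_k(x)/x$ continuously to $x=0$. Suppose that $\bar d_k(x)=0$. By hypothesis, $F_k$ and $F_{k+1}$ then vanish on $[0,x)$ if $x>0$, and at 0 if $x=0$. In both cases $\bar g_k(x)=0$.

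Since $\bar g_k(\infty)=0$, the set $\{\bar g_k\ge\epsilon\}$ is compact, and $\bar d_k$ is bounded away from zero on it. Hence, for large $N$,

$$Jg_k^N(x)-\sqrt Nd_k(x)\le2\epsilon x\quad\text{for all }k\text{ and }x.$$

By (A.4), $\sqrt N\|\tilde F_k-\mathbb F_k\|\le2\epsilon\Lambda$. Here $\Lambda$ stays bounded as $N\to\infty$, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 4.1.** Truncation preserves (3.1), since it replaces the integrated difference of two distribution functions at $x$ by its value at $\min(x,\tau)$. Theorem 3.1 therefore applies.

Under the stated assumptions the Kaplan–Meier estimator is strongly uniformly consistent on $[0,\tau]$ (Stute and Wang (1993)). Its normalized error converges weakly there to a continuous centered Gaussian process that vanishes where $F_k=0$ (Breslow and Crowley (1974)). Consistency and the rate now follow from (3.5).

Set equal to zero on $[\tau,\infty)$, the limit process has all the properties of $e_k$ used in the proof of Theorem 3.2. Its only possible jump is at $\tau$, which is an atom of $F_k^\tau$. ∎

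**Proof of Theorem 5.1.** Assume $\Delta>0$. The first two paragraphs of the proof of Theorem 3.1 show that, on $[a,\infty)$, each $\tilde F_k$ is nondecreasing, right-continuous and eventually 1, with $\tilde F_k(a)\ge G(a)$. They also show that the integrals from $a$ are ordered. All the estimators equal $G$ below $a$, so they are distribution functions satisfying (3.1).

On $(-\infty,m)$ the function $h_k=\mathbb F_{k+1}-\mathbb F_k$ is zero or $G$, and hence nonnegative and nondecreasing. For $x\ge m$,

$$\int_a^xh_k\le\int_{-\infty}^xh_k\le\Delta=\varepsilon(m-a)\le\varepsilon(x-a).$$

For $a<x<m$, the average of $h_k$ over $[a,x]$ is at most its average over $[a,m]$, and so at most $\varepsilon$. Thus (A.4) holds with $\beta=\varepsilon$, which gives the bound on $[a,\infty)$.

The same averaging for $k=K$ gives $G(a)\le\varepsilon\le\Lambda\varepsilon$, which covers $(-\infty,a)$. The last assertions follow from the Glivenko–Cantelli and Donsker theorems. ∎
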